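# A short proof of the equivalence between weak efficiency and variational-like inequalities in nonsmooth invex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Santos, Rojas-Medar, and Rufián-Lizana. It characterizes weak efficiency by four variational-like inequalities when the objectives are locally Lipschitz on $\mathbb R^n$ and invex with respect to a common antisymmetric kernel that is affine in its first variable. The proof uses one separation and one limit, and needs neither compactness nor invexity of the feasible set. We also derive their existence theorem, under its coercivity condition, from the Weierstrass theorem.

## 1. Introduction

Giannessi [6] characterized the solutions of differentiable convex vector optimization problems by variational inequalities of Minty type, and Lee [7] treated nonsmooth convex problems. For nonconvex problems, the difference $x-y$ is replaced by a kernel $\eta(x,y)$, and the inequalities are called variational-like. Their Minty and Stampacchia forms have been related to vector optimization by Ansari and Yao [2] and by Al-Homidan and Ansari [1], among others.

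For locally Lipschitz invex objectives, Santos, Rojas-Medar, and Rufián-Lizana [10] obtained the equivalence of five properties: weak efficiency, the weak Minty inequality, the weak Stampacchia inequality, and two scalar inequalities. This is their main result, [10, Theorem 4.5]. It assumes that the feasible set is compact and invex, and that $\eta$ is antisymmetric and linear in its first variable. Their proof treats the equivalences separately. It uses a minimax theorem of Jeyakumar, the invex Gordan theorem of [3], Clarke's necessary condition and sum rule, and a limit along a segment. The last of these steps has a gap; see Example 3.4.

Here we prove the theorem by a single cycle of five implications, four of which are immediate. The fifth leads directly from the Minty inequality to the multipliers, by separating two convex sets and taking one limit along a tangent direction. No minimax theorem, invex alternative theorem, or calculus rule for generalized gradients is needed, and the feasible set may be any nonempty set.

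Both ingredients have classical origins. Letting the test point approach the solution is Minty's device [9]. Separation followed by motion in a descent direction is the Dubovitskii–Milyutin approach to multiplier rules; for such rules at weakly efficient points of Lipschitz problems, see Minami [8]. Quoting a multiplier rule would still leave the Minty implication to be proved. The simplification offered here is that one estimate, (3.6), does both jobs. We have not found this argument in the literature.

Section 2 collects definitions and standard facts, and Section 3 proves the main theorem. Section 4 proves the existence theorem [10, Theorem 5.2] without the fixed point theorem used there.

## 2. Preliminaries

For a locally Lipschitz function $g:\mathbb R^n\to\mathbb R$, Clarke's directional derivative and generalized gradient are

$$
g^0(x,v)=\limsup_{z\to x,\ t\downarrow0}\frac{g(z+tv)-g(z)}{t},\qquad
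\partial g(x)=\{\xi:\ \xi^Tv\le g^0(x,v)\ \text{ for all }v\in\mathbb R^n\}. \tag{2.1}
$$

Let $X\subset\mathbb R^n$ be nonempty, with distance function $d_X$. Its Clarke tangent cone at $y\in X$ is

$$
T_X(y)=\{v\in\mathbb R^n:\ d_X^0(y,v)=0\}. \tag{2.2}
$$

From nonsmooth analysis we need only the following basic properties [4, Propositions 2.1.1 and 2.1.2, and Section 2.4].

- **(C1)** The set $\partial g(x)$ is nonempty, convex, and compact, and $g^0(x,v)=\max\{\xi^Tv:\xi\in\partial g(x)\}$.
- **(C2)** The function $g^0$ is upper semicontinuous in $(x,v)$. For fixed $x$, it is continuous and positively homogeneous in $v$.
- **(C3)** The set $T_X(y)$ is a closed convex cone.

Given locally Lipschitz functions $f_1,\dots,f_p:\mathbb R^n\to\mathbb R$, consider the problem

$$
\text{minimize }(f_1(x),\dots,f_p(x))\quad\text{over }x\in X. \tag{P}
$$

A point $y\in X$ is *weakly efficient* if no $x\in X$ satisfies $f_i(x)<f_i(y)$ for all $i$.

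As in [10], the functions $f_i$ are *invex on $X$ with respect to* $\eta:X\times X\to\mathbb R^n$ if, for all $x,y\in X$ and all $i$,

$$
\eta(x,y)\in T_X(y),\qquad f_i^0(y,\eta(x,y))\le f_i(x)-f_i(y). \tag{2.3}
$$

The kernel $\eta$ is *antisymmetric* if $\eta(x,y)=-\eta(y,x)$ for all $x,y\in X$. In that case, applying (2.3) to the pairs $(x,y)$ and $(y,x)$ gives

$$
\xi^T\eta(x,y)\ \le\ f_i(x)-f_i(y)\ \le\ \zeta^T\eta(x,y)
\qquad\text{for all }\xi\in\partial f_i(y),\ \zeta\in\partial f_i(x). \tag{2.4}
$$

These inequalities also appear in [10, (5.5)].

We call $\eta(\cdot,y)$ *affine* if it is the restriction to $X$ of an affine map of $\mathbb R^n$. This covers both the literal hypothesis "linear" of [10] and the example $\eta(x,y)=x-y$ given there.

We use the separation theorem in the following standard form.

**Lemma 2.1.** *Let $C\subset\mathbb R^n$ be nonempty, compact, and convex, and let $T\subset\mathbb R^n$ be a nonempty closed convex cone. Suppose that no $\xi\in C$ satisfies $\xi^Tu\ge0$ for all $u\in T$. Then some $v\in T$ satisfies $\xi^Tv<0$ for all $\xi\in C$.*

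*Proof.* The set $C$ is disjoint from the closed convex cone $T^*=\{\mu:\mu^Tu\ge0\text{ for all }u\in T\}$. Strict separation [11, Section 11] gives a vector $v$ with

$$
\max_{\xi\in C}\xi^Tv<\inf_{\mu\in T^*}\mu^Tv.
$$

A linear function bounded below on a cone has infimum zero there. Hence the maximum is negative, and $v\in T^{**}=T$ by the bipolar theorem [11, Theorem 14.1]. $\square$

## 3. Weak efficiency and variational-like inequalities

We consider two vector inequalities for an unknown point $y\in X$.

*Weak Minty inequality (WMVLI).* For every $x\in X$ and every choice of $\zeta_i\in\partial f_i(x)$,

$$
(\zeta_1^T\eta(x,y),\dots,\zeta_p^T\eta(x,y))\notin-\operatorname{int}\mathbb R^p_+. \tag{3.1}
$$

*Weak Stampacchia inequality (WSVLI).* For every $x\in X$, some choice of $\xi_i\in\partial f_i(y)$ satisfies

$$
(\xi_1^T\eta(x,y),\dots,\xi_p^T\eta(x,y))\notin-\operatorname{int}\mathbb R^p_+. \tag{3.2}
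$$

Each display says that at least one of the $p$ components is nonnegative.

The next statement is [10, Theorem 4.5], with the assertions numbered as there, but without the hypotheses that $X$ is compact and invex.

**Theorem 3.1.** *Let $X\subset\mathbb R^n$ be nonempty, and let $f_1,\dots,f_p:\mathbb R^n\to\mathbb R$ be locally Lipschitz and invex on $X$ with respect to an antisymmetric kernel $\eta$. Let $y\in X$, and suppose that $\eta(\cdot,y)$ is affine. The following are equivalent.*

1. *The point $y$ is weakly efficient for* (P).
2. *The point $y$ solves WMVLI.*
3. *The point $y$ solves WSVLI.*
4. *There are $\lambda\in\mathbb R^p_+\setminus\{0\}$ and $\xi_i\in\partial f_i(y)$, $i=1,\dots,p$, such that every $x\in X$ satisfies*
$$
(\lambda_1\xi_1+\dots+\lambda_p\xi_p)^T\eta(x,y)\ge0. \tag{3.3}
$$
5. *There is $\lambda\in\mathbb R^p_+\setminus\{0\}$ such that, for every $x\in X$, inequality* (3.3) *holds for some $\xi_i\in\partial f_i(y)$, $i=1,\dots,p$.*

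*Proof.* The implication (4)⇒(5) is trivial. Next, (5)⇒(3), because (3.3) cannot hold when all the numbers $\xi_i^T\eta(x,y)$ are negative. The left inequality in (2.4) gives (3)⇒(1), and the right one gives (1)⇒(2).

To prove (2)⇒(4), suppose that (4) fails. By (C1), the set

$$
C=\Big\{\sum_{i=1}^p\lambda_i\xi_i:\ \lambda\in\mathbb R^p_+,\ \sum_{i=1}^p\lambda_i=1,\ \xi_i\in\partial f_i(y)\Big\}
$$

is the convex hull of $\bigcup_i\partial f_i(y)$ and is compact. Every vector $\eta(x,y)$ lies in $T_X(y)$, so an element of $C$ that is nonnegative on $T_X(y)$ would give (4). Lemma 2.1, together with (C3) and (C1), therefore yields $v\in T_X(y)$ with

$$
f_i^0(y,v)<0,\qquad i=1,\dots,p. \tag{3.4}
$$

Let $t_k=1/k$. By (2.2), $d_X(y+t_kv)=o(t_k)$. Choose $x_k\in X$ at distance at most $d_X(y+t_kv)+t_k^2$ from $y+t_kv$. Then $x_k=y+t_kv_k$ with $v_k\to v$. Let $A$ be the linear part of $\eta(\cdot,y)$. Antisymmetry gives $\eta(y,y)=0$, so

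$$
\eta(x_k,y)=t_kAv_k. \tag{3.5}
$$

For each $i$ we now have

$$
\begin{aligned}
\limsup_{k\to\infty} f_i^0(x_k,Av_k)
&\le f_i^0(y,Av)=\lim_{k\to\infty} f_i^0(y,Av_k)\\
&\le\limsup_{k\to\infty}\frac{f_i(x_k)-f_i(y)}{t_k}\\
&\le f_i^0(y,v)<0.
\end{aligned} \tag{3.6}
$$

The first line is (C2). The second is (2.3) for the pair $(x_k,y)$, divided by $t_k$ and rewritten by (3.5). The third follows from (2.1) and (3.4), since the Lipschitz property gives $f_i(x_k)=f_i(y+t_kv)+o(t_k)$.

There are finitely many indices $i$, so for some large $k$,

$$
\zeta_i^T\eta(x_k,y)\le t_kf_i^0(x_k,Av_k)<0
\qquad\text{for all }i\text{ and all }\zeta_i\in\partial f_i(x_k).
$$

Thus (3.1) is violated at $x=x_k$, and (2) fails. $\square$

**Remark 3.2.** The proof never requires $Av=v$, nor that $X$ contain a segment starting at $y$. The invexity inequality itself transfers descent from the direction $v$ to the direction $Av$, which is the one tested by the Minty inequality.

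**Remark 3.3.** The affine hypothesis was used only to make the vectors $w_k=\eta(x_k,y)/t_k$ converge. It can be replaced by the weaker assumption that, for some constant $M$,

$$
\|\eta(x,y)\|\le M\|x-y\|\qquad\text{for all }x\in X\text{ near }y.
$$

Indeed, $(w_k)$ is then bounded. Pass to a subsequence converging to some $w$, and use $w_k$ and $w$ in place of $Av_k$ and $Av$.

The following example, which is not needed for the proof, shows that the affine hypothesis cannot simply be deleted.

**Example 3.4.** Take $X=\mathbb R^2$, $p=1$, and the convex Fischer–Burmeister function

$$
f(a,b)=r-a-b,\qquad r=\sqrt{a^2+b^2}.
$$

It is negative exactly on $Q=\{(a,b):a>0,\ b>0\}$. At $y=(1,0)\notin Q$ we have $f(y)=0$ and $\nabla f(y)=(0,-1)$. For $x=(a,b)\in Q$, put

$$
\eta(x,y)=-\eta(y,x)=\Big(-b\,\frac{r-b}{r-a},\ b\Big),
$$

and put $\eta(u,z)=u-z$ for all remaining pairs. This kernel is antisymmetric. For $x\in Q$,

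$$
\nabla f(y)^T\eta(x,y)=-b\le f(x)-f(y)<0=\nabla f(x)^T\eta(x,y). \tag{3.7}
$$

Since $f$ is smooth away from the origin, (3.7) proves (2.3) for the modified pairs. Convexity proves it for the others.

The point $y$ solves WMVLI, by (3.7) when $x\in Q$ and by (2.4) when $x\notin Q$. However, (3.7) also shows that $y$ is neither weakly efficient nor a solution of WSVLI.

The implication from WMVLI to WSVLI is asserted in [10, Theorem 4.1(1)] for invex functions on any invex set, that is, any set with $z+t\eta(u,z)\in X$ for $u,z\in X$ and $t\in[0,1]$. Since $\mathbb R^2$ is invex for every kernel, that intermediate statement needs an additional hypothesis. The gap is in [10, (4.9)], where subgradients at a moving point $z_k$ are paired with a fixed vector, although WMVLI pairs them with $\eta(z_k,y)$. Theorem 3.1 shows that the main theorem of [10] is nevertheless correct.

## 4. Existence of solutions

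The existence theorem [10, Theorem 5.2] is proved there with a generalization of the Fan–Browder fixed point theorem. By (2.4), its coercivity condition implies that each point outside a compact set can be improved in all objectives at once. It is therefore enough to minimize the sum of the objectives, a classical scalarization (see [5]).

**Theorem 4.1.** *Let $X\subset\mathbb R^n$, and let $f_1,\dots,f_p:\mathbb R^n\to\mathbb R$ be locally Lipschitz and invex on $X$ with respect to an antisymmetric kernel $\eta$. Let $K\subset X$ be nonempty and compact. Suppose that every $x\in X$ belongs to a compact set $L_x\subset X$ with the following property: for each $u\in L_x\setminus K$, there are $z\in L_x$ and $\zeta_i\in\partial f_i(z)$ such that*

$$
\zeta_i^T\eta(z,u)<0,\qquad i=1,\dots,p. \tag{4.1}
$$

*Then* (P) *has a weakly efficient solution in $K$.*

*Proof.* Let $y$ minimize the continuous function $g=f_1+\dots+f_p$ over $K$. Given $x\in X$, let $u$ minimize $g$ over $L_x$. If $u\notin K$, then (4.1) and (2.4) give $z\in L_x$ with $g(z)<g(u)$, which is impossible. Hence $u\in K$, and

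$$
g(y)\le g(u)\le g(x).
$$

So no $x\in X$ can satisfy $f_i(x)<f_i(y)$ for all $i$. $\square$

The hypotheses of [10, Theorem 5.2] provide, for each finite $N\subset X$, a compact convex set $L_N$ with $N\subset L_N\subset X$ and with the property above. Taking $N=\{x\}$ shows that Theorem 4.1 contains that result. The convexity of $L_N$, the invexity of $X$, and the convexity and continuity of $\eta(\cdot,y)$ are not needed.

## 5. Conclusions

For locally Lipschitz objectives that are invex with respect to a common antisymmetric kernel, affine in its first variable, the five assertions of [10, Theorem 4.5] form one cycle of implications on any nonempty feasible set in $\mathbb R^n$. The only step requiring work consists of a separation and the estimate (3.6). The accompanying existence theorem follows from its coercivity condition, the inequalities (2.4), and the Weierstrass theorem.

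## References

[1] S. Al-Homidan and Q. H. Ansari, *Generalized Minty vector variational-like inequalities and vector optimization problems*, Journal of Optimization Theory and Applications **144** (2010), no. 1, 1–11.

[2] Q. H. Ansari and J. C. Yao, *On nondifferentiable and nonconvex vector optimization problems*, Journal of Optimization Theory and Applications **106** (2000), no. 3, 475–488.

[3] A. J. V. Brandão, M. A. Rojas-Medar, and G. N. Silva, *Invex nonsmooth alternative theorem and applications*, Optimization **48** (2000), no. 2, 239–253.

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis*, John Wiley & Sons, New York, 1983.

[5] A. M. Geoffrion, *Proper efficiency and the theory of vector maximization*, Journal of Mathematical Analysis and Applications **22** (1968), no. 3, 618–630.

[6] F. Giannessi, *On Minty variational principle*, New Trends in Mathematical Programming, Kluwer Academic, 1998, pp. 93–99.

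[7] G. M. Lee, *On relations between vector variational inequality and vector optimization problem*, Progress in Optimization (Perth, 1998), Kluwer Academic, Dordrecht, 2000, pp. 167–179.

[8] M. Minami, *Weak Pareto-optimal necessary conditions in a nondifferentiable multiobjective program on a Banach space*, Journal of Optimization Theory and Applications **41** (1983), 451–461.

[9] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Mathematical Journal **29** (1962), 341–346.

[10] L. B. Santos, M. A. Rojas-Medar, and A. Rufián-Lizana, *Some relations between variational-like inequalities and efficient solutions of certain nonsmooth optimization problems*, International Journal of Mathematics and Mathematical Sciences **2006** (2006), Article ID 26808.

[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.
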